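\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lt}{\mathcal{L}^2(0,1)}
\newcommand{\Ht}{\mathcal{H}^2(0,1)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}

\title{\LARGE\bf A short stability proof for reaction-diffusion
identification via setpoint regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Besan\c{c}on, Cristofaro and Ferrante estimate the state and the constant
reaction coefficient $k>0$ of the equation $u_t=\lambda u_{xx}-ku$ on
$[0,1]$ by steering a boundary value to a nonzero setpoint. Their main
theorem states that, for all positive gains, the error system is globally
asymptotically stable and locally exponentially stable. A shorter,
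self-contained proof is given. It consists of one dissipation inequality
for each of the two linear operators involved, followed by an integrating
factor. Under the same assumptions, it yields the stronger property of
global exponential stability.
\end{abstract}

\section{Introduction}
The flux needed to hold one end of an absorbing medium at a prescribed
nonzero value reveals the rate of absorption. Besan\c{c}on, Cristofaro and
Ferrante \cite{BCF} turned this observation into an estimator. A
proportional-integral compensator regulates the boundary value, the
reaction coefficient is read off the integrator, and the result is fed to
a state observer. For positive coefficients and gains and a nonzero
setpoint, \cite[Theorem~4]{BCF} states that the total error system is
globally asymptotically stable (GAS) and locally exponentially stable
(LES).

The proof in \cite{BCF}, which is the only one we know of, has four
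stages. Well-posedness comes from a resolvent computation. Stability of
the regulation loop is reduced to a $3\times3$ matrix inequality, treated
by a Schur complement and eigenvalue perturbation. Global attractivity of
the total system follows from an input-to-state stability argument.
Finally, LES is obtained from a Taylor expansion and a composite Lyapunov
functional. In this paper, two observations replace these stages:
\begin{itemize}
\item The total mass, corrected by a multiple of the integrator state,
obeys a stable scalar equation with no boundary term. Adding its square to
the energy gives well-posedness and exponential stability of the
regulation loop at once.
\item A large parameter estimate forces the observer error strongly, but
also damps it strongly. The ratio of forcing to damping is bounded
linearly by the regulation error. One integration then gives \emph{global}
exponential stability (GES), which contains both GAS and LES.
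\end{itemize}

The estimator, the energy identity of the loop and the cascade structure
are those of \cite{BCF}, whose Lyapunov functional already contains the
product of mass and integrator state. Adding the square of a corrected
integrator state is the idea of forwarding \cite{MP}, used for integral
control of PDEs with small gain in \cite{TAMX}. A close relative is the
strictification of an energy by an observer \cite{Praly,BMA}. General
stability theorems for passive linear loops can be found in
\cite{RW,Paunonen}; they do not address the nonlinear cascade and are not
used here. Our bound on the ratio of forcing to damping can be read as a
linear gain condition in the sense of input-to-state stability \cite{SW}.

Section~\ref{sec:pb} describes the plant. Section~\ref{sec:main} treats
the regulation loop and the parameter estimate, and
Section~\ref{sec:joint} proves the theorem. Section~\ref{sec:ex} evaluates
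the decay rate in an example.

\subsection{Notation}
All spaces are real. The norm and inner product of a Hilbert space are
written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and direct sums carry
the sum of the inner products. We write $\Lt$ and $\Ht$ for the usual
Lebesgue and Sobolev spaces, $D(A)$ for the domain of an operator $A$, and
$e^{tA}$ for the strongly continuous semigroup that it generates, if any.

\subsection{Preliminaries}
Consider, on a Hilbert space $H$, the system
\begin{equation}\label{eq:abstract}
\dot\varphi=A\varphi+f(\varphi),\qquad f(0)=0.
\end{equation}
As in \cite{BCF}, a \emph{solution} is a continuous function
$\varphi\colon[0,T)\to H$ with $\int_0^t\varphi\in D(A)$ and
$\varphi(t)=\varphi(0)+A\int_0^t\varphi+\int_0^tf(\varphi)$ for all $t$.
The system is \emph{well posed} if $A$ generates a strongly continuous
semigroup and $f$ is Lipschitz on bounded sets. Each initial state then
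has a unique maximal solution, and a bounded maximal solution is defined
for all $t\ge0$ \cite[Theorem~6.1.4]{Pazy}.

\begin{definition}
The origin of a well-posed system \eqref{eq:abstract} is GES if there are
$K,\sigma>0$ such that every maximal solution is defined on $[0,\infty)$
and satisfies
\begin{equation}\label{eq:GES}
\|\varphi(t)\|\le Ke^{-\sigma t}\|\varphi(0)\|\qquad\forall t\ge0.
\end{equation}
It is LES if this holds for all $\varphi(0)$ in a neighborhood of the
origin. It is GAS if it is Lyapunov stable and all solutions are bounded
and tend to zero, uniformly for $\varphi(0)$ in bounded sets.
\end{definition}

Clearly GES implies GAS and LES, and none of these notions changes under
an equivalent norm. We use two more textbook facts.

\begin{fact}[Lumer--Phillips]\label{fact:LP}
Let $A\colon D(A)\subset H\to H$ be linear and onto, and let $\sigma>0$
satisfy $\langle Az,z\rangle\le-\sigma\|z\|^2$ on $D(A)$. Then $A$
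generates a strongly continuous semigroup, and
$\|e^{tA}\|\le e^{-\sigma t}$.
\end{fact}

Indeed, $B=A+\sigma I$ is dissipative and $\sigma I-B=-A$ is onto, so $B$
is densely defined and generates a contraction semigroup
\cite[Theorems~1.4.3 and~1.4.6]{Pazy}.

\begin{fact}[Variation of constants]\label{fact:VC}
Let $A$ generate a strongly continuous semigroup and let
$\varphi,h\colon[0,T)\to H$ be continuous. Then $\varphi$ solves
$\dot\varphi=A\varphi+h$ in the above sense if and only if
$\varphi(t)=e^{tA}\varphi(0)+\int_0^te^{(t-s)A}h(s)\,ds$, and if and only
if $\frac{d}{dt}\langle\varphi,\psi\rangle
=\langle\varphi,A^*\psi\rangle+\langle h,\psi\rangle$ for all
$\psi\in D(A^*)$.
\end{fact}

See \cite[Proposition~3.1.16]{ABHN} and \cite{Ball}. The last form shows
that the product rule applies when a solution is multiplied by a scalar
$C^1$ function.

\section{Problem setting}\label{sec:pb}
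The plant, with input $v$ and measured output $y$, is
\begin{equation}\label{eq:plant}
\begin{aligned}
&u_t=\lambda u_{xx}-ku,\qquad x\in[0,1],\ t\ge0,\\
&u_x(0,t)=0,\qquad u_x(1,t)=v(t),\qquad y(t)=u(1,t).
\end{aligned}
\end{equation}
The constant $\lambda$ is known, while the constant $k$ and the state $u$
are to be estimated. The scheme of \cite{BCF} has two compensator gains
$\gamma,\rho$, an observer gain $\alpha$ and a setpoint $y_r$. Throughout
the paper, as in \cite{BCF},
\begin{equation}\label{eq:ass}
\lambda,\ k,\ \gamma,\ \rho,\ \alpha>0,\qquad y_r\ne0.
\end{equation}

\section{Main results}\label{sec:main}
\subsection{Outline of the estimator}
The compensator is
\[
\dot\chi=-\rho(y-y_r),\qquad v=\chi-\gamma(y-y_r).
\]
Its interconnection with \eqref{eq:plant} has the equilibrium
\[
\bar u(x)=\frac{\cosh(x\sqrt{k/\lambda})}{\cosh\sqrt{k/\lambda}}\,y_r,
\qquad \bar\chi=g_\lambda(k)y_r,\qquad
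g_\lambda(\kappa)\coloneqq\sqrt{\kappa/\lambda}\,\tanh\sqrt{\kappa/\lambda},
\]
so $k$ can be recovered from $\bar\chi$ by inverting $g_\lambda$. Let
$w\coloneqq u-\bar u$ and $q\coloneqq\chi-\bar\chi$, which are called
$\tilde u$ and $\tilde\chi$ in \cite{BCF}. The regulation error
$z=(w,q)\in\X\coloneqq\Lt\oplus\R$ obeys $\dot z=A_ez$, where
\[
\begin{aligned}
A_e(w,q)&\coloneqq\big(\lambda w''-kw,\ -\rho w(1)\big),\\
D(A_e)&\coloneqq\{(w,q)\in\Ht\oplus\R\colon
w'(0)=0,\ w'(1)=q-\gamma w(1)\}.
\end{aligned}
\]

\subsection{Well-posedness and convergence analysis}
\begin{proposition}\label{prop:loop}
The operator $A_e$ generates a strongly continuous semigroup on $\X$, and
there are $M,\sigma_e>0$ such that
\begin{equation}\label{eq:loop}
\|e^{tA_e}\|\le Me^{-\sigma_et}\qquad\forall t\ge0.
\end{equation}
\end{proposition}

\begin{proof}
Set $\beta\coloneqq\rho/\gamma$ and define the corrected mass
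\[
m(z)\coloneqq\int_0^1w\,dx-\frac\lambda\beta\,q .
\]
For $z=(w,q)\in D(A_e)$, the boundary conditions give
$\int_0^1w''=q-\gamma w(1)$. Hence $w(1)$ cancels in $m(A_ez)$:
\begin{equation}\label{eq:mass}
m(A_ez)=\lambda q-k\int_0^1w\,dx=-\beta m(z)+(\beta-k)\int_0^1w\,dx .
\end{equation}
Integration by parts gives the energy identity
\begin{equation}\label{eq:energy}
\langle\lambda w''-kw,w\rangle-\lambda q\,w(1)
=-k\|w\|^2-\lambda\|w'\|^2-\lambda\gamma w(1)^2 .
\end{equation}
Equip $\X$ with the equivalent Hilbert norm
\[
\|z\|_*^2\coloneqq\|w\|^2+\frac\lambda\rho\,q^2+\varepsilon\,m(z)^2,
\qquad\varepsilon\coloneqq\frac{k\beta}{(k+\beta)^2}.
\]
Write $m=m(z)$. By \eqref{eq:mass}, \eqref{eq:energy} and
$\varepsilon|\beta-k|\le\sqrt{k\varepsilon\beta}$,
\begin{equation}\label{eq:diss}
\begin{aligned}
\langle A_ez,z\rangle_*
&\le-k\|w\|^2-\varepsilon\beta m^2+\varepsilon|\beta-k|\,\|w\|\,|m|\\
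&\le-\tfrac12\big(k\|w\|^2+\varepsilon\beta m^2\big).
\end{aligned}
\end{equation}
Since $|q|\le\frac\beta\lambda(\|w\|+|m|)$, the last expression is at most
$-\sigma_e\|z\|_*^2$ for some constant $\sigma_e>0$.

Moreover, $A_e$ is onto. Given $(h,r)\in\X$, solve the linear ODE
$\lambda w''-kw=h$ with $w(0)=w'(0)=0$. Add a multiple of
$\cosh(x\sqrt{k/\lambda})$ to obtain $w(1)=-r/\rho$, and put
$q=w'(1)+\gamma w(1)$. Fact~\ref{fact:LP}, applied in the norm
$\|\cdot\|_*$, now gives the claim.
\end{proof}

\subsection{Recovery of the reaction coefficient}
The parameter estimate of \cite{BCF} is
$\hat k=g_\lambda^{-1}(\max\{0,\chi/y_r\})$, that is,
\[
\hat k=\Psi(q)\coloneqq
g_\lambda^{-1}\big(\max\{0,\ g_\lambda(k)+q/y_r\}\big).
\]

\begin{lemma}\label{lem:Psi}
The function $\Psi$ is well defined on $\R$, nonnegative and Lipschitz on
bounded sets, and $\Psi(0)=k$.
\end{lemma}

\begin{proof}
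For $\kappa>0$ and $s=\sqrt{\kappa/\lambda}$,
\[
g_\lambda'(\kappa)=\frac1{2\lambda}
\Big(\frac{\tanh s}{s}+\frac1{\cosh^2s}\Big)>0,
\]
and this tends to $1/\lambda$ as $\kappa\to0$. Since $g_\lambda(0)=0$ and
$g_\lambda$ is unbounded, $g_\lambda$ is a bijection of $[0,\infty)$ whose
inverse is $C^1$ up to $0$. All the claims follow.
\end{proof}

Together with \eqref{eq:loop}, this proves convergence of the estimate.

\begin{corollary}
For all $z(0)\in\X$ and $t\ge0$, one has
$|\hat k(t)-k|\le\ell Me^{-\sigma_et}\|z(0)\|$, where $\ell$ is a
Lipschitz constant of $\Psi$ on $\{|q|\le M\|z(0)\|\}$.
\end{corollary}

\section{Joint state and parameter estimation}\label{sec:joint}
The observer of \cite{BCF} is
\[
\hat u_t=\lambda\hat u_{xx}-\hat k\hat u,\qquad\hat u_x(0,t)=0,\qquad
\hat u_x(1,t)=v+\alpha\big(y-\hat u(1,t)\big).
\]
With $\eta\coloneqq u-\hat u$, the total error system on $\X\oplus\Lt$
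reads
\begin{equation}\label{eq:total}
\begin{aligned}
\dot z&=A_ez,\\
\dot\eta&=A_\eta\eta-\Psi(q)\eta+\big(\Psi(q)-k\big)(w+u_r),
\end{aligned}
\end{equation}
where $A_\eta\eta\coloneqq\lambda\eta''$ on
\[
D(A_\eta)\coloneqq\{\eta\in\Ht\colon\eta'(0)=0,\ \eta'(1)=-\alpha\eta(1)\}.
\]
In the application $u_r=\bar u$. As in \cite{BCF}, we allow any fixed
$u_r\in\Lt$.

\begin{proposition}\label{prop:obs}
The operator $A_\eta$ generates a strongly continuous semigroup with
$\|e^{tA_\eta}\|\le e^{-ct}$, where $c\coloneqq\lambda\alpha/(1+\alpha)$.
System \eqref{eq:total} is well posed.
\end{proposition}

\begin{proof}
Let $\eta\in D(A_\eta)$. From $|\eta(x)|\le|\eta(1)|+\|\eta'\|$ and the
Cauchy--Schwarz inequality we get
$\|\eta\|^2\le(1+1/\alpha)(\alpha\eta(1)^2+\|\eta'\|^2)$. Therefore
\[
\langle A_\eta\eta,\eta\rangle
=-\lambda\big(\alpha\eta(1)^2+\|\eta'\|^2\big)\le-c\|\eta\|^2 .
\]
To solve $A_\eta\eta=h$, integrate $h/\lambda$ twice from $0$ and add the
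constant that makes $\eta'(1)=-\alpha\eta(1)$. Thus Fact~\ref{fact:LP}
applies. By Proposition~\ref{prop:loop},
$\operatorname{diag}(A_e,A_\eta)$ is then a generator. By
Lemma~\ref{lem:Psi}, the remaining terms of \eqref{eq:total} vanish at the
origin and are Lipschitz on bounded sets.
\end{proof}

The forcing term in \eqref{eq:total} grows faster than linearly in $z$,
because $\Psi$ is unbounded. Relative to the total damping $c+\Psi(q)$,
however, its growth is at most linear.

\begin{lemma}\label{lem:ratio}
There is $L>0$ such that, for all $z=(w,q)\in\X$,
\[
|\Psi(q)-k|\,\|w+u_r\|\le L\,\big(c+\Psi(q)\big)\,\|z\|.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:Psi}, the ratio
$\theta(q)\coloneqq|\Psi(q)-k|/(c+\Psi(q))$ is at most $1+k/c$ on $\R$ and
at most a constant times $|q|$ on $[-1,1]$. So
$\theta(q)\le C\min\{1,|q|\}$ for some $C>0$, and
\[
\theta(q)\|w+u_r\|\le C\big(\|w\|+|q|\,\|u_r\|\big)
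\le C(1+\|u_r\|)\|z\|.\qedhere
\]
\end{proof}

We can now prove \cite[Theorem~4]{BCF} in a stronger form.

\begin{theorem}\label{th:main}
Assume \eqref{eq:ass} and fix $u_r\in\Lt$. The origin of \eqref{eq:total}
is GES, and hence GAS and LES. If \eqref{eq:loop} holds with rate
$\sigma_e$, then any $\sigma\in(0,\sigma_e]$ with $\sigma<c$ can be taken
in \eqref{eq:GES}.
\end{theorem}

\begin{proof}
Fix such a $\sigma$ and let $(z,\eta)$ be a maximal solution. By
Proposition~\ref{prop:loop}, $\|z(t)\|\le Me^{-\sigma t}\|z(0)\|$. Put
\[
a(t)\coloneqq c+\Psi(q(t))\ge c,\qquad R(t)\coloneqq\int_0^ta(s)\,ds .
\]
By Fact~\ref{fact:VC}, the function $\xi=e^R\eta$ solves
\[
\dot\xi=(A_\eta+cI)\xi+e^R\big(\Psi(q)-k\big)(w+u_r).
\]
By Proposition~\ref{prop:obs}, $A_\eta+cI$ generates a contraction
semigroup. Variation of constants and Lemma~\ref{lem:ratio} therefore give
\[
e^{R(t)}\|\eta(t)\|\le\|\eta(0)\|
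+LM\|z(0)\|\int_0^ta(s)\,e^{R(s)-\sigma s}\,ds .
\]
Since $a\ge c$, we have $a\le\frac{c}{c-\sigma}(a-\sigma)$. The integrand
is thus at most $\frac{c}{c-\sigma}\frac{d}{ds}e^{R(s)-\sigma s}$.
Integrating and dividing by $e^{R(t)}\ge e^{ct}$, we obtain
\[
\|\eta(t)\|\le e^{-ct}\|\eta(0)\|
+\frac{cLM}{c-\sigma}\,e^{-\sigma t}\|z(0)\| .
\]
So the solution is bounded, hence defined for all $t\ge0$, and
\eqref{eq:GES} holds with $K=1+M+cLM/(c-\sigma)$.
\end{proof}

\section{Numerical example}\label{sec:ex}
The example of \cite{BCF} has $\lambda=3$, $k=2$, $\gamma=2$, $\rho=9/2$
and $y_r=1$. Then $\beta=9/4$ and $q=\frac34(\int_0^1w-m)$. The first
inequality in \eqref{eq:diss} holds for every weight $\varepsilon>0$, and
here $\varepsilon=1$ is convenient. It gives
\[
\langle A_ez,z\rangle_*\le-\tfrac{15}8\big(\|w\|^2+m^2\big),\qquad
\|z\|_*^2\le\tfrac74\big(\|w\|^2+m^2\big).
\]
Hence \eqref{eq:loop} holds with $\sigma_e=15/14$. If $\alpha>1/2$, then
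$c>1$, and Theorem~\ref{th:main} gives \eqref{eq:GES} with $\sigma=1$ for
all initial errors.

\section{Conclusions and extensions}
For positive coefficients and gains and a nonzero setpoint, the error
system of \cite{BCF} is globally exponentially stable. Separate local and
global arguments become unnecessary once the damping supplied by $\hat k$
is kept in the estimate.

The formula for $\Psi$ entered only through Lemma~\ref{lem:Psi}.
Theorem~\ref{th:main} therefore holds, with the same proof, for every
nonnegative locally Lipschitz function $\Psi$ with $\Psi(0)=k$. One
example is the estimate $\hat k$ clipped to a known closed interval in
$[0,\infty)$ that contains $k$.

\end{document}
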